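# A Short Proof of the Error Bound for Discrete Clenshaw-Curtis Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partition functions of graphical models can be approximated by summing a Chebyshev interpolant in place of the exponential. Piatkowski and Morik (2016) determined a degree that suffices for any prescribed relative error. Their proof combines Bernstein's theorem on analytic functions with the mean field variational bound. We prove their theorem from first principles, with a slightly better constant, by evaluating one series with non-negative coefficients at two points. We also examine the companion guarantee for the randomized algorithm. Its printed form is false. We prove it for relative errors up to one under the sign condition that its derivation presupposes, and we give a sample size that needs no such condition.

## 1. Introduction

Turning the weights of a graphical model into probabilities requires the partition function, a sum with exponentially many terms. Discrete Clenshaw-Curtis quadrature (DCCQ) replaces each term by a polynomial in the sufficient statistic, and the sum of these polynomials has a closed form (Piatkowski & Morik, 2016). We refer to that paper as PM. Its main result, Theorem 5, gives an explicit degree at which the relative error is at most $\varepsilon/2$. Its Theorem 7 carries the guarantee over to a randomized variant, SDCCQ. The method was developed further in (Piatkowski & Morik, 2018) and (Piatkowski, 2018). We know of no simpler proof of Theorem 5 than the original, although we have not checked these two later texts line by line.

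The original proof imports two results. The first is the Bernstein ellipse bound for Chebyshev interpolation (Xiang et al., 2010; Trefethen, 2013, Ch. 8), which rests on contour integration. The second is the mean field lower bound (Wainwright & Jordan, 2008), which rests on the duality between entropy and the log-partition function. We need neither. Of the steps behind them, only the aliasing of cosines on a grid remains; see Table 1.

*Table 1.* The two proofs, with the imported results unfolded.

| Task | PM and the results it cites | This paper |
|---|---|---|
| Expand in cosines | Convergence theory of Chebyshev series | Multiply two exponential series |
| Identify the interpolant | Aliasing | Aliasing |
| Bound the tail | Shift a contour, maximize over an ellipse, estimate each coefficient, sum a geometric series | Evaluate the series at $\rho$ |
| Pass to relative error | Variational principle, entropy of a product distribution, Cauchy-Schwarz | Cauchy-Schwarz |

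The individual ingredients are classical. Aliasing is already present in (Clenshaw & Curtis, 1960); see also (Trefethen, 2013, Ch. 4). Our series is the generating function of the modified Bessel functions. Chowdhury et al. (2021) truncate it to approximate quantum partition functions and estimate its coefficients one at a time. Aggarwal & Alman (2022) obtain sharp asymptotics for the same coefficients by a saddle point analysis. The closest idea is in (Sachdeva & Vishnoi, 2014), where Chebyshev coefficients are read as random walk probabilities and their tail is controlled by a Chernoff bound. Our tail estimate is of this kind: it is the Chernoff bound for a difference of two Poisson variables. Bounding each potential by Cauchy-Schwarz is standard; see, e.g., (Vembu et al., 2009).

Our contributions are the following.

- We prove Theorem 5 of PM for every $\varepsilon>0$ and every $\rho>1$, with the original degree threshold. The whole argument consists of Lemma 1 and Theorem 2, and it cites no outside result. It bounds the relative error of each single potential.
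- Separately, we show that Theorem 7 of PM cannot be proved as printed (Section 5), and we prove two corrected versions (Theorems 4 and 5).

## 2. Notation and background

### 2.1. Graphical Models

Let $\mathcal X$ be a finite state space, $\phi:\mathcal X\to\mathbb R^d$ a sufficient statistic with $\|\phi(x)\|_2\le B$ for all $x$, and $\theta\in\mathbb R^d$ a parameter vector. Write

$$t(x)=\langle\theta,\phi(x)\rangle,\qquad \psi(x)=e^{t(x)},\qquad Z=\sum_{x\in\mathcal X}\psi(x).$$

Put $u=\|\theta\|_2B$, so that $|t(x)|\le u$ by Cauchy-Schwarz. Let $l<u$ be any lower bound on $t$. The standard choice is $l=-u$. For an index tuple $j\in[d]^i$, let

$$\chi_\phi(j)=\sum_{x\in\mathcal X}\phi(x)_{j_1}\cdots\phi(x)_{j_i}.$$

PM call $\phi$ *$\chi$-integrable* if these numbers have an efficiently computable closed form. This property matters for the running time and plays no role in the error.

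### 2.2. Quadrature

The Chebyshev polynomial $T_n$ has degree $n$ and satisfies $T_n(\cos\alpha)=\cos n\alpha$. Let $b=(l+u)/2$ and $r=(u-l)/2$. For $k\ge1$, let

$$h_k(t)=\sum_{i=0}^k c_it^i$$

be the unique polynomial of degree at most $k$ that equals $e^t$ at the $k+1$ nodes $b+r\cos(j\pi/k)$, $0\le j\le k$. This is the interpolant that PM analyze. (Their coefficient formula (8) mixes the conventions for Chebyshev extrema and Chebyshev zeros. A remark in Section 4 covers the zeros as well.)

Define

$$F(z)=\exp\Big(b+\frac r2\big(z+z^{-1}\big)\Big),\qquad M=F(\rho),\qquad \rho>1.$$

This $M$ is the constant of PM, who take $\rho=1+\sqrt2$ and hence $M=e^{b+\sqrt2r}$. Since $\rho+\rho^{-1}\ge2$, we have $M\ge e^u$.

## 3. Algorithm

Both algorithms in this section are due to PM. The output of DCCQ is

$$\hat Z_k=\sum_{i=0}^kc_i\sum_{j\in[d]^i}\chi_\phi(j)\,\theta_{j_1}\cdots\theta_{j_i}=\sum_{x\in\mathcal X}h_k(t(x)). \tag{1}$$

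The second equality follows by multiplying out $\langle\theta,\phi(x)\rangle^i$.

### 3.1. Randomization

SDCCQ uses $\chi_\phi$ as a sampling weight. Whenever we discuss it, we assume $\phi\ge0$ and $\phi\not\equiv0$, as holds for indicator statistics. Let

$$Q_i=\sum_{j\in[d]^i}\chi_\phi(j)=\sum_{x\in\mathcal X}\|\phi(x)\|_1^i,\qquad w_i=c_iQ_i.$$

For each $1\le i\le k$, draw $m_i\ge1$ tuples $j\in[d]^i$ with probabilities $\chi_\phi(j)/Q_i$, all independently. Let $Y_i$ be the average of the products $\theta_{j_1}\cdots\theta_{j_i}$ over these draws. The output is

$$\tilde Z_k=w_0+\sum_{i=1}^kw_iY_i,$$

and $\mathbb E\tilde Z_k=\hat Z_k$ by (1). We keep the constant term $w_0=c_0|\mathcal X|$, which appears in Eq. (12) of PM but is missing from their pseudocode.

## 4. Analysis

**Lemma 1.** *For all $t\in[l,u]$, we have $|e^t-h_k(t)|\le4M\rho^{-k-1}$.*

*Proof.* Multiplying the power series of $e^{rz/2}$ and $e^{r/(2z)}$ gives

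$$F(z)=\sum_{n\in\mathbb Z}a_nz^n,\qquad a_n=a_{-n}\ge0,$$

with absolute convergence for all $z\neq0$. Write $t=b+r\cos\alpha$. Evaluating at $z=e^{\mathrm i\alpha}$ and at $z=\rho$, we get

$$e^t=\sum_na_n\cos n\alpha,\qquad M=\sum_na_n\rho^n.$$

Let $n'\in\{0,\dots,k\}$ be the distance from $n$ to the nearest multiple of $2k$. Then $\sum_na_n\cos n'\alpha$ is a polynomial of degree at most $k$ in $t$. It equals $e^t$ at the nodes, because $\cos n'\alpha=\cos n\alpha$ for $\alpha=j\pi/k$. So it is $h_k(t)$. Since $n'=|n|$ for $|n|\le k$,

$$e^t-h_k(t)=\sum_{|n|>k}a_n(\cos n\alpha-\cos n'\alpha). \tag{2}$$

The $a_n$ are non-negative and symmetric, and therefore

$$|e^t-h_k(t)|\le4\sum_{n>k}a_n\le4\rho^{-k-1}\sum_na_n\rho^n=4M\rho^{-k-1}.\qquad\blacksquare$$

**Theorem 2** (Theorem 5 of PM). *Error of DCCQ. Let $\varepsilon>0$, $\rho>1$ and*

$$k\ge\frac{\ln8+2\ln M-\ln(\varepsilon(\rho-1))}{\ln\rho}. \tag{3}$$

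*Then*

$$|Z-\hat Z_k|\le\frac{\rho-1}{\rho}\cdot\frac\varepsilon2\,Z<\frac\varepsilon2\,Z.$$

*Proof.* Every state satisfies $\psi(x)\ge e^{-u}\ge1/M$. By Lemma 1 and (3),

$$|\psi(x)-h_k(t(x))|\le4M^2\rho^{-k-1}\,\psi(x)\le\frac{\rho-1}{\rho}\cdot\frac\varepsilon2\,\psi(x). \tag{4}$$

Sum over $x$ and use (1). $\blacksquare$

This completes the proof of the main theorem.

**Other measures and nodes.** Because (4) holds state by state, it can be integrated against any finite reference measure. Continuous state spaces are thus covered, and so is the unnormalized mass of any event.

The proof also applies to interpolation at the Chebyshev zeros, $\alpha=(j+\frac12)\pi/(k+1)$. Write $n=2(k+1)q\pm n'$ with $0\le n'\le k+1$. In place of $\cos n'\alpha$, use $(-1)^q\cos n'\alpha$ if $n'\le k$, and $0$ if $n'=k+1$.

**The randomized algorithm.** From here on, $\rho=1+\sqrt2$. Let

$$D_i=|w_i|\,\|\theta\|_\infty^i,\qquad D=\sum_{i=1}^kD_i,\qquad L=\big|\ln|\mathcal X|-\ln M\big|.$$

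Theorem 7 of PM asserts that $\mathbb P(|Z-\tilde Z_k|\ge\varepsilon Z)\le\zeta$ for $\zeta\in(0,1)$, provided that (3) holds and

$$m_i\ge\frac{\ln(\zeta/k)}{2\|\theta\|_\infty^i-\varepsilon L/(2k|w_i|)}\qquad(1\le i\le k). \tag{5}$$

The numerator is negative. If a denominator is positive, then (5) places no restriction on that $m_i$, and the assertion can fail (Section 5). The derivation of (5) presupposes negative denominators, which imply

$$4kD_i\le\varepsilon L\qquad(1\le i\le k). \tag{6}$$

Under (6), no concentration inequality is needed. The case $M\le|\mathcal X|$ is immediate. For the other case, and for the counterexample, we need to know that the $c_i$ are close to the Taylor coefficients.

**Lemma 3.** *Let $l=-u$ and assume (3). With $c_i=0$ for $i>k$,*

$$\sum_{i\ge0}\Big|c_i-\frac1{i!}\Big|\Big(\frac{3u}4\Big)^i\le0.3\,\varepsilon.$$

*Proof.* We repeat the last step of Lemma 1 in the complete norm $\|\sum_ip_iy^i\|=\sum_i|p_i|(3/4)^i$ on power series. The recurrence $T_n=2yT_{n-1}-T_{n-2}$ gives $\|T_n\|\le2^n$ by induction. Hence $\sum_{|n|>k}a_n(T_{|n|}-T_{n'})$ converges in norm. By (2), its sum is the power series of $e^{uy}-h_k(uy)$, whose norm is the quantity to be bounded. This norm is at most

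$$4\sum_{n>k}a_n2^n\le4\rho^{-k-1}F(2\rho)\le4\rho^{-k-1}M^2\le\frac{\rho-1}{2\rho}\,\varepsilon<0.3\,\varepsilon.$$

Here $F(2\rho)\le F(\rho)^2$ because $b=0$. $\blacksquare$

**Theorem 4.** *Error of SDCCQ under the sign condition. Assume (3) and (6). Suppose that $M\le|\mathcal X|$, or that $\varepsilon\le1$, $l=-u$ and $|\mathcal X|\ge2$. Then $|Z-\tilde Z_k|<\varepsilon Z$ for all sample sizes $m_i\ge1$ and every outcome of the sampling.*

*Proof.* Since $|w_iY_i|\le D_i$, we always have $|\tilde Z_k-\hat Z_k|\le2D$. By Theorem 2, it suffices to show $4D\le\varepsilon Z$. Summing (6) gives $4D\le\varepsilon L$, so we are done whenever $L\le Z$. If $M\le|\mathcal X|$, then indeed $L=\ln(|\mathcal X|/M)\le|\mathcal X|/M\le Z$.

Now let $M>|\mathcal X|$, so that $L=\sqrt2u-\ln|\mathcal X|$. If $u\le1$, then $L\le\sqrt2-\ln2<2/e\le Z$.

If $u>1$, put $s(x)=\|\theta\|_\infty\|\phi(x)\|_1\ge|t(x)|$ and $S=\sum_xs(x)$. Then $D_i=|c_i|\sum_xs(x)^i\le|c_i|S^i$, with equality for $i=1$. Lemma 3 gives $\sum_i|c_i-1/i!|(3/4)^i\le0.3$, and in particular $c_1\ge0.6$. From (3) we have $k\ge2L/\ln\rho$, so (6) yields $0.6\,S\le D_1\le\varepsilon(\ln\rho)/8$. Thus $S\le\varepsilon/5$, and

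$$D\le(e^S-1)+0.3\cdot\tfrac43S\le2S\le0.4\,\varepsilon,\qquad Z\ge\sum_x(1-s(x))\ge1.8.$$

Again $4D\le\varepsilon Z$. $\blacksquare$

We make no claim about (5) outside the cases of Theorem 4. The following sample size is valid for all $\varepsilon$, $l$ and $M$, whether or not (6) holds.

**Theorem 5.** *Error of SDCCQ in general. Assume (3), let $\zeta\in(0,1)$, and let*

$$m_i\ge\frac{8M^2D\,D_i}{\varepsilon^2|\mathcal X|^2}\,\ln\frac2\zeta\qquad(1\le i\le k).$$

*Then $\mathbb P(|Z-\tilde Z_k|\ge\varepsilon Z)\le\zeta$.*

*Proof.* We use the inequality of Hoeffding (1963): a sum of independent variables, taking values in intervals of lengths $\lambda_p$, differs from its mean by at least $\tau$ with probability at most $2\exp(-2\tau^2/\sum_p\lambda_p^2)$.

Take $\tau=\varepsilon|\mathcal X|/(2M)\le\varepsilon Z/2$. If $D=0$, there is no sampling error. Otherwise, each of the $m_i$ draws of order $i$ contributes to $\tilde Z_k$ a term in an interval of length $2D_i/m_i$, and

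$$\sum_p\lambda_p^2=4\sum_{i=1}^k\frac{D_i^2}{m_i}\le\frac{2\tau^2}{\ln(2/\zeta)}.$$

So $|\tilde Z_k-\hat Z_k|<\varepsilon Z/2$ with probability at least $1-\zeta$. Adding the bound of Theorem 2 gives the claim. $\blacksquare$

## 5. Numerical Example

We show by hand that (3) and (5) alone do not imply the randomized guarantee.

**Model.** Take one binary variable with its two indicator statistics, $\theta=(1,-1)$, $B=1$, $u=-l=\sqrt2$ and $\varepsilon=1/4$. Then $Z=2\cosh1<3.1$, $L=2-\ln2$, and $Q_i=2$ for all $i$. Fix any $\zeta\in(0,1)$ and any $k$ satisfying (3). Since $3u/4>1$, Lemma 3 gives $\sum_i|c_i-1/i!|\le0.075$.

**Sample sizes.** We have $|w_1|\ge1.85$, so the denominator in (5) is positive for $i=1$. Hence $m_1=1$ is allowed. Choose the other $m_i$ large enough to satisfy (5).

**Error.** Each sampled tuple is $(1,\dots,1)$ or $(2,\dots,2)$, with equal probability. For even $i$, this gives $Y_i=1$. For odd $i$, it gives $\mathbb EY_i=0$ and $|Y_i|\le1$, and moreover $|Y_1|=1$. Therefore

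$$|\tilde Z_k-\hat Z_k|=2\Big|\sum_{i\text{ odd}}c_iY_i\Big|\ge2\big(1-(\sinh1-1)-0.075\big)>1.49.$$

Theorem 2 gives $|\hat Z_k-Z|<0.39$. Thus $|\tilde Z_k-Z|>1.1>\varepsilon Z$ with probability one.

**Conclusion.** The error guarantee of DCCQ follows from three elementary facts: the exponential has non-negative cosine coefficients, cosines alias on the interpolation grid, and every potential is at least $1/M$. The guarantee for SDCCQ follows from it once the sample size condition is corrected.
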